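# Repeated exact reformulation for uniformly accurate relaxations of NLPs involving nested bilinear terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact reformulations of nonconvex nonlinear programs (NLPs) are normally carried out once, before spatial Branch-and-Bound starts. We ask what is gained by reformulating again inside the tree. For a fixed polynomial model, we count the subregions needed to make the convex relaxation $\varepsilon$-accurate on the whole domain, without pruning. Reformulations must have bounded size, but their coefficients may depend on the node and on $\varepsilon$. For a cubic model in five variables, one reformulation needs order $\varepsilon^{-5/2}$ subregions even with exact convex hulls, whereas two need order $\varepsilon^{-7/3}$ with McCormick relaxations. For every $k$, we construct a model on which $k+1$ reformulations per branch beat $k$ by a power of $1/\varepsilon$, and we determine both orders. Conversely, for a polynomial model in $n$ variables, $n$ reformulations per branch are within a constant factor of the best possible subdivision, on every polytope that avoids a nowhere dense exceptional set. For quadratic models one suffices, on every polytope.

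**Keywords:** Global optimization, bilinear, exact reformulation, spatial Branch-and-Bound, lower bound, Lie bracket.

## 1. Introduction

This paper concerns Nonlinear Programs (NLPs) whose only nonlinear constraints are bilinear:

$$[P]:\quad \min z_l\quad\text{subject to}\quad Az=b,\qquad z_i=z_jz_k\ \ \forall (i,j,k)\in B,\qquad z^L\le z\le z^U .$$

Any polynomial model with bounded variables can be brought to this form (Smith and Pantelides, 1999). The original variables $x$ range over a polytope $\Omega\subset\mathbb R^n$. All polytopes are taken to be full-dimensional, linear equations among the $x$ having been eliminated. The bilinear terms, which may be nested, compute the vector $y=F(x)$ of nonlinear quantities appearing in the objective and the remaining constraints. Thus $F:\mathbb R^n\to\mathbb R^m$ is a polynomial map. A spatial Branch-and-Bound (sBB) algorithm splits the ranges of the variables $z$ and replaces the graph of $F$ by a convex set over each subregion.

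Liberti and Pantelides (2006) observed that the constraints of $[P]$ may conceal linear structure. They expose it by an exact reformulation that introduces new product variables and reduced Reformulation-Linearization Technique (RLT) constraints. They stress that this is done a single time, as pre-processing, in contrast with methods that generate constraints dynamically. This suggests a question: *is once enough?* Can a reformulation made at an inner node achieve something that no reformulation at the root can achieve, whatever cuts are added later?

We measure a strategy by the number of subregions it needs to bring the relaxation within $\varepsilon$ of the graph everywhere. This count is independent of the objective, and is not the node count of a run with pruning. Let $N_s(\varepsilon)$ be the count when each branch may contain $s$ reformulations of bounded size, as defined in Section 2. Let $N^*(\varepsilon)$ be the count for arbitrary subregions. For fixed $F$ and $\varepsilon\to0$ we prove the following.

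- **Once is not enough.** There is a cubic map $\mathbb R^5\to\mathbb R^2$ with $N_1\asymp\varepsilon^{-5/2}$ and $N_2\asymp N^*\asymp\varepsilon^{-7/3}$ (Theorem 5.1).
- **No fixed number is enough.** For every $k\ge1$ there is a polynomial map $\mathbb R^n\to\mathbb R^6$, with $n=2^{O(k)}$, for which (Theorem 6.1)
$$N_k\asymp\varepsilon^{-\frac{n-1}2-\frac1{2^k}},\qquad N_{k+1}\asymp N^*\asymp\varepsilon^{-\frac{n-1}2-\frac1{2^k+1}} .$$
- **There is no need to reformulate at every node.** Every polynomial map has an open dense set such that $N_n\asymp N^*$ on each polytope inside it. For quadratic maps, $N_1\asymp N^*$ on every polytope (Theorem 4.2).

The obstruction is geometric. An economical subregion must be long in the null directions of certain Hessians. If it is cut out by few generations of variables, it is then too long in the direction of an iterated Lie bracket of these null directions.

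Later work on RLT studies static and dynamic choices of basis (Sherali et al., 2012) and the separation of cuts (Bestuzheva et al., 2022). These methods draw their branching variables from a fixed list, so our lower bound for $N_1$ covers them. In integer programming, tree size is known to depend on the available disjunctions (Basu et al., 2020) and on the extended formulation (Dey et al., 2021). The number of pieces in piecewise linear approximation is studied in, for example, (Cohen and Mirebeau, 2011; Duguet et al., 2026). We know of no earlier bounds in terms of the number of reformulations along a branch.

Several tools are borrowed. The weighted frames of Section 4 follow the optimal destabilizing weights of Kempf (1978); see also (Derksen, 2022), and (Gressman, 2019) for their connection with the geometry of submanifolds. Comparing boxes with the flows of non-commuting vector fields goes back to (Nagel et al., 1985). Section 6 uses the affine action associated with an invertible derivation, as in (Scheuneman, 1974).

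Section 2 fixes the model and Section 3 proves the lower bound. Section 4 gives the reformulation algorithm. Section 5 works through the cubic example, and Section 6 generalizes it.

## 2. Basic concepts

Throughout, $0<\varepsilon\le1$, $Q=[-1,1]^n$, and $|E|$ is the volume of a set $E$. Constants $c,C>0$, including those implicit in $O(\cdot)$ and $\asymp$, never depend on $\varepsilon$ or on the subdivision. A polynomial is $O(\varepsilon)$ if all its coefficients are. We write

$$R_x(h)=F(x+h)-F(x)-DF(x)h .$$

A set $S\subseteq\Omega$ is *$\varepsilon$-accurate* if $\|y-F(x)\|\le\varepsilon$ for every $(x,y)$ in the convex hull of the graph of $F$ over $S$. Every convex relaxation contains this hull. We let $N^*(\varepsilon)$ be the least number of $\varepsilon$-accurate sets covering $\Omega$.

**2.1 Lemma**
*If $S$ is $\varepsilon$-accurate and lies in no hyperplane, then there are $v\in\Omega$ and an invertible matrix $L$ with $\|L\|\le C$ such that*

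$$S\subseteq v+LQ,\qquad R_v\circ L=O(\varepsilon). \tag{1}$$

*Conversely, (1) implies that $S$ is $O(\varepsilon)$-accurate.*

*Proof.* Take a simplex of maximum volume with vertices $v,v_1,\dots,v_n$ in the closure of $S$, and let $L$ have columns $v_i-v$. Maximality and Cramer's rule give $S\subseteq v+LQ$. On the standard simplex, $F(v+Lh)$ is within $\varepsilon$ of its affine interpolant. All norms on polynomials of bounded degree are equivalent, so its nonlinear part is $O(\varepsilon)$.

For the converse, the linear constraints $x\in v+LQ$ and $\|y-F(v)-DF(v)(x-v)\|_\infty\le C\varepsilon$ form a relaxation with error $O(\varepsilon)$. □

Since we allow convex hulls, a reformulation matters only through the variables that it offers for branching. These are functions of $x$, and we require them to come from a family of bounded complexity.

Call a set or function *tame* if it is globally subanalytic. A family depending on finitely many real parameters is tame if it is jointly tame in the parameters and the argument. We use the following standard facts (van den Dries, 1986; van den Dries and Miller, 1996).

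- Semialgebraic sets, and analytic functions restricted to compact boxes, are tame.
- Tameness is preserved by first-order definitions, and tame families of non-empty sets have tame selections.
- The sets in a tame family have boundedly many connected components.
- A tame function is $C^2$ off a tame set of lower dimension.
- A tame function of one variable grows at most polynomially.

Fix a tame family $\mathcal Z$ of maps $\Omega\to\mathbb R^p$. A *scheme with $s$ reformulations* is a sequence of finite partitions of $\Omega$ into *cells* of levels $0,\dots,s$. The only cell of level 0 is $\Omega$. Each cell $S$ of level $i<s$ selects a map $z_S\in\mathcal Z$ and is partitioned into cells of level $i+1$ of the form

$$\{x\in S\mid z_S(x)\in I_1\times\dots\times I_p\},$$

where the $I_j$ are bounded intervals. There is no limit on the number of these cells, so one level represents any amount of branching. The cells of level $s$ are the *leaves*.

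Let $N_s(\varepsilon)$ be the least number of leaves in a scheme whose leaves are all $\varepsilon$-accurate. Lower bounds on $N_s$ are asserted for every tame $\mathcal Z$, with a constant depending on $\mathcal Z$. Upper bounds are asserted for some tame $\mathcal Z$.

The model includes all reformulations with boundedly many variables and linear, bilinear and fractional constraints, with arbitrary real coefficients. Univariate terms from a finite list of tame functions may be used as well. If some new variables are not determined by $x$, a tame selection makes them functions of $x$, so the lower bounds still apply.

A uniform grid of mesh $c\sqrt\varepsilon$ shows that $N_1=O(\varepsilon^{-n/2})$ for every $F$.

## 3. Fundamental properties

Let $W\subseteq\Omega$ be open. A *kernel field* is a nowhere zero analytic vector field $X$ on $W$ such that, for some linear combination $f$ of the components of $F$,

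$$\ker\nabla^2f(x)=\mathbb RX(x)\qquad\forall x\in W .$$

Different kernel fields may use different combinations. A *bracket of depth 0* is a kernel field. A *bracket of depth $d$* is the Lie bracket of two brackets of depth $d-1$. Put

$$\ell_s(d)=\sum_{j=0}^{s-1}\binom dj .$$

Then $\ell_0(d)=0$, and for $s,d\ge1$ we have $\ell_s(0)=1$ and

$$\ell_s(d)=\ell_s(d-1)+\ell_{s-1}(d-1). \tag{2}$$

**3.1 Theorem**
*Let $X_0$ be a kernel field and $Z$ a bracket of depth $k$, with $D^2F(X_0,Z)\ne0$ at some point of $W$. Then, for every $s\ge1$,*

$$N_s(\varepsilon)\ \ge\ c\,\varepsilon^{-\frac{n-1}2-\frac1{1+\ell_s(k)}} .$$

Tameness enters mainly through the following substitute for Markov's inequality for polynomials.

**3.2 Lemma**
*For a tame family of functions $\gamma$ on an interval, there is a constant $C$ with the following property. For every $\gamma$ and $a>0$, the points at which $\gamma$ is not locally $C^1$, or at which $|\gamma'|>|\gamma|/a$, are covered by at most $C$ intervals of length at most $Ca$.*

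*Proof.* The set consists of boundedly many points and boundedly many open intervals on which $\gamma$ is $C^1$ and $|\gamma'|>|\gamma|/a>0$. Suppose that the ratio of the length of such an interval to $a$ were unbounded.

For $T>0$, let $\psi(T)$ be the infimum of $|\gamma(t_2)/\gamma(t_1)|$ over all $\gamma$, all $a$, and all $t_1,t_2$ in one such interval with $|t_2-t_1|=Ta$ and $|\gamma(t_2)|>|\gamma(t_1)|$. Then $\psi$ is finite and tame. Integrating $\gamma'/\gamma$ gives $\psi(T)\ge e^T$, which is impossible. □

*Proof of Theorem 3.1.* Only finitely many fields are involved: $X_0$ and the brackets from which $Z$ is built. Choose closed balls $O\subset\operatorname{int}O'$, with $O'\subset W$, such that $\|D^2F(X_0,Z)\|\ge c$ on $O'$. Choose $t_0>0$ so that the flow $e^{tY}$ of each of these fields $Y$ maps $O$ into $O'$ for $|t|\le3t_0$.

Consider a scheme with $N$ leaves, all $\varepsilon$-accurate, and put

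$$\rho=\min\{1,\ N^{-1}\varepsilon^{-(n-1)/2}\}.$$

For $x\in O$, let $\lambda_i(Y)(x)$ be the supremum of those $t\le t_0$ for which the arc $\{e^{t'Y}x\mid |t'|\le t\}$ lies in a single cell of level $i$.

For non-negative functions on $O$, write $u\preceq u'$ if, for every $\eta>0$, we have $u\le C_\eta u'$ outside a set of volume at most $\eta$. Here $C_\eta$ must be independent of $\varepsilon$ and of the scheme. This relation is transitive and respects sums and products.

We shall use an averaging inequality. Let $E\subseteq O$ and $0<\tau\le t_0$. Suppose that the $Y$-trajectories from $E$ stay in a set $K$ for $|t|\le\tau$, and that every arc of duration $\tau$ spends time at most $b$ in $E$. Integrating $|E|\le C|e^{-tY}E|$ over $t\in[0,\tau]$ and applying Fubini's theorem gives

$$|E|\le C\,|K|\,b/\tau. \tag{3}$$

*Step 1: $\rho\preceq\lambda_s(X)$ for each of the kernel fields $X$.*

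Let $S$ be a leaf of positive volume meeting $O$. Take $v,L$ from Lemma 2.1 and put $K=v+2LQ$. On $K$ we have $L^T(\nabla^2f)L=O(\varepsilon)$. On $O'$ the adjugate of $\nabla^2f$ is $\kappa XX^T$, with $\kappa$ continuous and nowhere zero. Hence

$$\operatorname{adj}\big(L^T(\nabla^2f)L\big)=\kappa(\det L)^2(L^{-1}X)(L^{-1}X)^T,$$

and therefore

$$|\det L|\,\|L^{-1}X\|\le C\varepsilon^{(n-1)/2}\quad\text{on }K\cap O'. \tag{4}$$

Put $\tau=c\,|\det L|\,\varepsilon^{-(n-1)/2}$ with $c$ small. Since $\|L^{-1}X\|$ is bounded below, (4) gives $\tau\le t_0$. It also shows that the trajectories from $S\cap O$ stay in $K$ for $|t|\le\tau$.

For $a\le t_0$, let $E=\{x\in S\cap O\mid\lambda_s(X)(x)<a\}$. All leaves belong to one tame family, so an arc meets $S$ in boundedly many intervals. It can lie in $E$ only within time $a$ of an endpoint of one of them. By (3), $|E|\le Ca\,\varepsilon^{(n-1)/2}$. Summing over the leaves gives $|\{\lambda_s(X)<a\}|\le Ca/\rho$, as required.

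*Step 2: long cells give derivative bounds.*

A *level-$i$ function* is one that agrees, on each cell of level $i$, with a member of a fixed tame family. For such a function $g$, let $Yg$ be the derivative of that member along the flow of $Y$, or zero where the derivative does not exist. Then $Yg$ is again a level-$i$ function.

Suppose that $\delta\preceq\lambda_i(Y)$ for a number $\delta\in(0,1]$. We claim that for each $\eta>0$ there is $c>0$ with the following property. For $x$ outside a set of volume at most $\eta$, the arc $|t|\le c\delta$ through $x$ lies in one cell, and

$$\gamma(t)=g(e^{tY}x)\ \text{ is }C^1\text{ with }\ |\gamma'|\le|\gamma|/(c\delta)\quad\text{for }|t|\le c\delta. \tag{5}$$

In particular,

$$\delta\,|Yg|\preceq|g|. \tag{6}$$

To see this, choose $\tau=c_1\delta$ so that $\lambda_i(Y)>2\tau$ outside a set of volume at most $\eta/2$. For $c\le c_1$, let $E$ be the set of points with $\lambda_i(Y)>2\tau$ at which (5) fails. An arc of duration $\tau$ that meets $E$ lies in one cell, even when extended by $c\delta$ at both ends. By Lemma 3.2 with $a=c\delta$, it spends time at most $Cc\delta$ in $E$. By (3), $|E|\le Cc/c_1$, which is below $\eta/2$ for small $c$.

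*Step 3: for $0\le i\le s$ and each of our brackets $Y$, of depth $d$,*

$$\rho^{\ell_i(d)}\preceq\lambda_i(Y). \tag{7}$$

We use induction on $i$. For $i=0$ we have $\lambda_0(Y)=t_0$.

Let $i\ge1$. Fix one of the $p$ variables that define the cells of level $i$ inside their parents, and call it $z$. Let $g\ge0$ be the slack in its lower bound, or in its upper bound. The essential point is that $g$ is a level-$i$ function, whereas $z$ is a level-$(i-1)$ function, and their derivatives agree up to sign. We first show, by induction on $d$, that

$$\rho^{\ell_i(d)}\,|Yz|\preceq g. \tag{8}$$

For $d=0$, Step 1 gives $\rho\preceq\lambda_s(Y)\le\lambda_i(Y)$, and (8) is (6) applied to $g$.

Now let $Y=[Y_1,Y_2]$. Apply (6) to the level-$(i-1)$ function $Y_2z$, using (7) at level $i-1$. This gives

$$\rho^{\ell_{i-1}(d-1)}\,|Y_1Y_2z|\preceq|Y_2z| .$$

By (8) for $Y_2$ and by (2), we get $\rho^{\ell_i(d)}|Y_1Y_2z|\preceq g$. The same holds with $Y_1$ and $Y_2$ exchanged. Since $Yz=Y_1Y_2z-Y_2Y_1z$ almost everywhere, (8) follows.

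Put $\delta=\rho^{\ell_i(d)}$. As $\ell_i(d)\ge\ell_{i-1}(d)$, we have $\delta\preceq\lambda_{i-1}(Y)$. Apply (5) at level $i-1$ to each $z$ and each $Yz$. For $x$ outside a set of arbitrarily small volume, the arc $|t|\le c\delta$ stays in the parent cell and $z$ is $C^1$ along it. Moreover, $|Yz|\le3|Yz(x)|$ along it by Gronwall's inequality.

By (8), each slack therefore changes by at most $C|t|\,g(x)/\delta$. After decreasing $c$, this is at most $g(x)/2$. No slack changes sign, so the arc stays in its cell of level $i$. This proves (7).

*Step 4: conclusion.*

On each leaf of positive volume put $h=L^{-1}(x-v)$, with $v,L$ from Lemma 2.1, and put $h=0$ on the other leaves. The components of $h$ are level-$s$ functions bounded by 1. By (6) and (7),

$$\rho\,\|L^{-1}X_0\|\preceq1,\qquad\rho^{\ell_s(k)}\,\|L^{-1}Z\|\preceq1 .$$

By (1), almost everywhere on $O$,

$$c\le\|D^2F(X_0,Z)\|\le C\varepsilon\,\|L^{-1}X_0\|\,\|L^{-1}Z\| .$$

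Evaluating at a point outside the exceptional sets gives $\rho^{1+\ell_s(k)}\le C\varepsilon$. For small $\varepsilon$ this forces $\rho<1$, and the definition of $\rho$ gives the stated bound. □

## 4. An algorithm for repeated reformulation

We first describe how to subdivide $\Omega$ along a prescribed field of parallelepipeds. We then show that, away from an exceptional set, an optimal field is of the required kind.

### 4.1. Subdivision along a weighted frame

A *weighted frame* is an invertible matrix $P$ together with a vector $w\in\mathbb R^n_{\ge0}$. It is *admissible at $x$* if every monomial $h^\alpha$ occurring in $R_x(Ph)$ has $\alpha\cdot w\ge1$.

Now let $P(x)$ be analytic and semialgebraic near $\Omega$, and let $w$ be constant. We call the pair *compatible* if, for every $x$, each monomial $v^\alpha$ in the Taylor series of the $(i,j)$ entry of

$$\Gamma_x(v)=P(x)^{-1}P\big(x+P(x)v\big)$$

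satisfies

$$\alpha\cdot w+w_j\ge w_i. \tag{9}$$

**4.1 Proposition**
*Let $(P(x),w)$ be compatible, and admissible at every $x$ near $\Omega$. Let $0=t_0<t_1<\dots<t_s$ satisfy $t_s\ge\max_jw_j$ and*

$$t_i\le t_{i-1}+w_j\quad\text{whenever }w_j>t_{i-1}. \tag{10}$$

*Then $N_s(\varepsilon)=O(\varepsilon^{-\sum_jw_j})$, using a semialgebraic family.*

*Proof.* Write $w^t_j=\min(w_j,t)$ and $L^t_x=P(x)\operatorname{diag}(\varepsilon^{w^t_j})$. Condition (9) also holds for $w^t$. The matrix

$$G^t_x(h)=(L^t_x)^{-1}L^t_{x+L^t_xh}$$

arises from $\Gamma_x$ by multiplying each Taylor coefficient by $\varepsilon^{\alpha\cdot w^t+w^t_j-w^t_i}\le1$. By Cauchy's estimates it is bounded in $C^2$ on a fixed cube about 0. The bound is uniform in $\varepsilon$, and in $x$ in a compact neighbourhood of $\Omega$.

We arrange that each cell of level $i$ lies in a set $x+aL^{t_i}_xQ$, where $a$ is a small constant depending on $i$. To start, cut $\Omega$ into boundedly many pieces by a fixed grid. The variables introduced on these pieces, together with $x$, form a single semialgebraic map, so this cut is part of the first level.

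Let a cell lie in $x+aL^t_xQ$, where $t=t_{i-1}$, and put $t'=t_i$. Write $\zeta=\zeta_I+\zeta_J$ for the splitting of a vector over $I=\{j\mid w_j\le t\}$ and $J=\{j\mid w_j>t\}$.

*Reformulation.* Define

$$q(\zeta)=x+L^t_x\zeta_J,\qquad\Psi(\zeta)=q(\zeta)+L^t_{q(\zeta)}\zeta_I .$$

Then $(L^t_x)^{-1}(\Psi(\zeta)-x)=\zeta_J+G^t_x(\zeta_J)\zeta_I$. This map has identity derivative at 0 and bounded second derivatives. For small $a$ it has an inverse on $aQ$ with values in $2aQ$. Take $\zeta=\Psi^{-1}$ as the new variables on the cell, extended by zero outside $x+aL^t_xQ$.

*Branching.* For each $j\in J$, split the range of $\zeta_j$ into intervals of length at most $a\varepsilon^{w_j^{t'}-t}$. This produces $O(\varepsilon^{-\sum_j(w^{t'}_j-w^t_j)})$ children.

Fix a point $\zeta^0$ of a child and put $q_0=q(\zeta^0)$. For any other point $\zeta$ of the child, $q=q(\zeta)$ satisfies $q-q_0=P(x)v$, where $v_I=0$ and $|v_j|\le a\varepsilon^{w^{t'}_j}$. Since $q_0-x=O(\varepsilon^t)$, condition (10) gives

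$$P(q_0)^{-1}(q-q_0)=v+O(\varepsilon^t\|v\|)=v+O(a\varepsilon^{t'}).$$

Thus $q=q_0+L^{t'}_{q_0}h$ with $\|h\|\le Ca$. Also

$$\Psi(\zeta)-q=L^{t'}_q\zeta_I=L^{t'}_{q_0}G^{t'}_{q_0}(h)\zeta_I .$$

Hence the child lies in $q_0+CaL^{t'}_{q_0}Q$.

Each level multiplies $a$ by a constant and moves the centre by $O(a)$. A sufficiently small initial value of $a$ therefore serves for all $s$ levels. The numbers of children multiply to $O(\varepsilon^{-\sum w_j})$. Finally $w^{t_s}=w$, so admissibility and Lemma 2.1 show that the leaves are $O(\varepsilon)$-accurate. Replace $\varepsilon$ by $c\varepsilon$. □

Suppose that all weights are integer multiples of some $\omega>0$. Then (10) holds for $t_i=(2^i-1)\omega$, so

$$s\text{ reformulations suffice if }\ \max_jw_j\le(2^s-1)\,\omega. \tag{11}$$

### 4.2. Choice of the frame

**4.2 Theorem**
*For every polynomial map $F:\mathbb R^n\to\mathbb R^m$ there is an open dense semialgebraic set $\mathcal U\subseteq\mathbb R^n$ such that $N_n\asymp N^*$ on every polytope $\Omega\subset\mathcal U$. If $F$ is quadratic, then $N_1\asymp N^*$ on every polytope.*

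*Proof.* Among the weighted frames admissible at $x$, minimize first $\sum w_j$ and then $\sum w_j^2$. There are finitely many possible sets of monomials in $R_x\circ P$, and each determines one optimal $w$, which is rational. Hence the optimum is attained by a vector from a finite list.

Semialgebraic selection and stratification (Bochnak et al., 1998) now give an open dense semialgebraic set $\mathcal U$. On each component of $\mathcal U$ there is an optimal pair $(P(x),w)$ with $w$ constant and $P$ analytic and semialgebraic. Let $\Omega'$ be a polytope in that component containing $\Omega$ in its interior. Put

$$\sigma=\sum_jw_j,\qquad L_x=P(x)\operatorname{diag}(\varepsilon^{w_j}).$$

*Step 1: $N^*\ge c\,\varepsilon^{-\sigma}$.*

Consider a sequence along which $\varepsilon\to0$, with points $x\in\Omega'$ and invertible matrices $M$ such that $\|M\|\le1$ and $R_x\circ M=O(\varepsilon)$. Take singular value decompositions $M=U\operatorname{diag}(\delta_j)V^T$, and pass to a subsequence with $x\to x^*$ and $U\to U^*$.

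If $h^\alpha$ occurs in $R_{x^*}\circ U^*$, its coefficient in $R_x\circ U$ is eventually bounded away from zero. Hence $\delta^\alpha\le C\varepsilon$. It follows that the weights

$$u_j=\log\delta_j/\log(C\varepsilon) \tag{12}$$

eventually make $(U^*,u)$ admissible at $x^*$. In particular $\sum u_j\ge\sigma$, that is, $|\det M|\le(C\varepsilon)^\sigma$.

Every such sequence has a subsequence of this kind, so $|\det M|=O(\varepsilon^\sigma)$ uniformly. Apply this to a constant multiple of the matrix in Lemma 2.1. Every $\varepsilon$-accurate set then has outer volume $O(\varepsilon^\sigma)$, which proves the claim.

If $F$ is quadratic, $R_x$ is independent of $x$, so we may take $\mathcal U=\mathbb R^n$ and $P$ constant. A grid of widths $c\varepsilon^{w_j}$ in the variables $P^{-1}x$ then gives $N_1=O(\varepsilon^{-\sigma})$.

*Step 2: $(P,w)$ is compatible.*

Define

$$\psi(\varepsilon)=\max\{\|L_x^{-1}L_{x'}\|\mid x,x'\in\Omega',\ x'\in x+L_xQ\}.$$

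This function is semialgebraic. If it is unbounded as $\varepsilon\to0$, then $\psi(\varepsilon)\ge\varepsilon^{-\gamma}$ for some $\gamma>0$ and all small $\varepsilon$. Suppose so, and choose $x,x'$ attaining the maximum.

Admissibility gives $R_{x'}\circ L_{x'}=O(\varepsilon)$. Also $R_{x'}\circ L_x=O(\varepsilon)$, because this is the Taylor remainder of $R_x\circ L_x$ at a point of $Q$. Take a singular value decomposition $L_x^{-1}L_{x'}=U\Sigma V^T$ and put $M=L_xU\Sigma^{1/2}$.

In absolute value, each coefficient of $R_{x'}\circ M$ is the geometric mean of the corresponding coefficients of $R_{x'}\circ(L_xU)$ and $R_{x'}\circ(L_{x'}V)$. The same is true of the column norms and the determinant of $M$. Therefore

$$R_{x'}\circ M=O(\varepsilon),\qquad\|M\|\le C,\qquad|\det M|\asymp\varepsilon^\sigma .$$

For positive definite matrices, the semi-parallelogram law (Bhatia, 2007, Chapter 6) gives

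$$\|\log(A\#B)\|_F^2\le\tfrac12\|\log A\|_F^2+\tfrac12\|\log B\|_F^2-\tfrac14\|\log(A^{-1/2}BA^{-1/2})\|_F^2,$$

where $A\#B$ is the geometric mean and $\|\cdot\|_F$ is the Frobenius norm. Take $A=L_xL_x^T$ and $B=L_{x'}L_{x'}^T$. Then $A\#B=MM^T$, and the last norm equals $\|\log\Sigma^2\|_F$.

Divide the inequality by $4\log^2\varepsilon$. Apply Step 1 to $M/C$ and the points $x'$, and pass to a limit $u$ of the weights (12). This limit belongs to an admissible frame at a point of $\Omega'$, and

$$\sum u_j=\sigma,\qquad\sum u_j^2\le\sum w_j^2-\gamma^2/4 .$$

This contradicts the choice of $w$. Hence $\psi$ is bounded.

For $x$ interior to $\Omega'$ and small $h$, the entries

$$\varepsilon^{w_j-w_i}\,\Gamma_x(\varepsilon^{w_1}h_1,\dots,\varepsilon^{w_n}h_n)_{ij}$$

of $L_x^{-1}L_{x+L_xh}$ are therefore bounded as $\varepsilon\to0$. If (9) failed, the Taylor terms of least weight $\alpha\cdot w$ would make such an entry unbounded for generic $h$. So (9) holds.

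*Step 3.* Apply Proposition 4.1 with $t_1<\dots<t_s$ the distinct positive weights. Condition (10) holds and $s\le n$, so $N_n=O(\varepsilon^{-\sigma})$. If no weight is positive, $F$ is affine and one cell suffices. Since $N^*\le N_n$, the proof is complete. □

**4.3 Corollary**
*Under the hypotheses of Theorem 3.1, $N^*(\varepsilon)\ge c\,\varepsilon^{-\frac{n-1}2-\frac1{2^k+1}}$.*

*Proof.* Restrict to a small cube in $W\cap\mathcal U$ on which $D^2F(X_0,Z)\ne0$. This cannot increase $N^*$. Now combine Theorems 4.2 and 3.1, using $\ell_n(k)\le2^k$. □

## 5. A detailed example

On $\Omega=[0,1]^5$, with variables $(a,b,c,q_1,q_2)$, consider

$$F_1=a\,(q_1+ac-b^2)+b\,q_2,\qquad F_2=b\,(q_1+ac-b^2)+c\,q_2. \tag{13}$$

Its standard form has six bilinear terms, of which two are nested.

**5.1 Theorem**
*For the map (13), $N_1\asymp\varepsilon^{-5/2}$ and $N_2\asymp N^*\asymp\varepsilon^{-7/3}$. The second order is attained with McCormick relaxations.*

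*Proof.* For the lower bounds, compute

$$\nabla F_1=(q_1+2ac-b^2,\ q_2-2ab,\ a^2,\ a,\ b),$$
$$\nabla F_2=(bc,\ q_1+ac-3b^2,\ q_2+ab,\ b,\ c).$$

Both Hessians have rank 4 everywhere. Their kernel fields are

$$X_1=\partial_c-2a\,\partial_{q_1},\qquad X_2=\partial_a-c\,\partial_{q_1}-b\,\partial_{q_2}.$$

We have $Z=[X_1,X_2]=\partial_{q_1}$ and $D^2F_1(X_2,Z)=1$. Theorem 3.1 with $k=s=1$ gives the exponent $2+\frac12$ for $N_1$, which a uniform grid attains. Corollary 4.3 gives the lower bound with exponent $2+\frac13$ for $N^*$.

For the upper bound on $N_2$, write

$$A=\begin{pmatrix}a&b\\b&c\end{pmatrix},\qquad e=\begin{pmatrix}1\\0\end{pmatrix},\qquad F=A\big(q+(\det A)e\big),$$

and put $r=\varepsilon^{1/3}$. First branch on $a,b,c$ to width $r$, creating $O(r^{-3})$ nodes.

At a node with corner $A_0$, introduce the variables

$$H=A-A_0,\qquad u=q+\big(\det A_0+\operatorname{tr}(\operatorname{adj}(A_0)H)\big)e,\qquad u'=u+\operatorname{adj}(H)A_0e .$$

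All of them are affine in the original variables. We have $q+(\det A)e=u+(\det H)e$ and $(\det H)A_0e=H\operatorname{adj}(H)A_0e$. This yields the exact reformulation

$$F=A_0u+Hu'+(\det H)He. \tag{14}$$

Now branch on the two components of $u'$ to width $r^2$, creating $O(r^{-4})$ leaves below each node.

The first term of (14) is linear. The inequalities of McCormick (1976) relax each product in the second term with error $O(r\cdot r^2)$. In the third term, the factors have bounds of magnitude $O(r^2)$ and $O(r)$, so both the true and the relaxed products are $O(r^3)$. Thus $O(r^{-7})$ leaves give error $O(\varepsilon)$. □

In this example, no pre-processing of bounded size improves on the order of a uniform grid, even if exact convex hulls are computed at every node. The useful variable $u'$ has coefficients that become known only after branching.

## 6. Generalization to any number of reformulations

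**6.1 Theorem**
*For every $k\ge1$ there is a polynomial map $F:\mathbb R^n\to\mathbb R^6$, of degree at most $2^k+1$ and with $n=2^{O(k)}$, such that on every polytope*

$$N_1\asymp\varepsilon^{-\frac n2},\qquad N_k\asymp\varepsilon^{-\frac{n-1}2-\frac1{2^k}},\qquad N_{k+1}\asymp N^*\asymp\varepsilon^{-\frac{n-1}2-\frac1{2^k+1}} .$$

The proof occupies the rest of this section. We build a graded Lie algebra containing a nonzero bracket of depth $k$, and then a map whose kernel fields generate that bracket. Put $D=2^k+1$.

### 6.1. The Lie algebra

A *cocycle* is a skew bilinear form $\omega$ with

$$\omega([u,v],v')+\omega([v,v'],u)+\omega([v',u],v)=0 .$$

It has degree $D$ if it pairs degree $j$ only with degree $D-j$.

Let $\xi_1,\xi_2,\xi_3$ be three vectors of length 3 whose nine entries are indeterminates. Let $\mathfrak f=\bigoplus_{j\ge1}\mathfrak f_j$ be the real Lie algebra that they generate under the cross product, graded by polynomial degree. Then $\dim\mathfrak f_j\le3\binom{j+8}8$.

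Specialize the $\xi_i$ to the unit vectors. By induction on the depth, each unit vector is, up to sign, the value of a balanced bracket of any given depth. So there is a balanced bracket $\zeta\in\mathfrak f_{D-1}$ of depth $k$ in the $\xi_i$ with $[\xi_1,\zeta]\ne0$. Choose a linear form $\beta$ on $\mathfrak f$, vanishing outside degree $D$, with $\beta([\xi_1,\zeta])=1$.

Let $\mathfrak h=\mathfrak f/\mathfrak f_{\ge D}$. Let $\mathfrak i$ be the ideal of codimension one spanned by the differences $\xi_j-\xi_i$ and by all elements of degree at least 2.

For $i=1,2,3$, the assignment $\xi_j\mapsto\xi_j-\xi_i$ defines a derivation of the polynomial ring, and hence a derivation $\delta_i$ of $\mathfrak h$. It multiplies a bracket in the generators $\xi_i$ and $\xi_j-\xi_i$ $(j\ne i)$ by the number of letters other than $\xi_i$. Therefore

$$\ker\delta_i=\mathbb R\xi_i,\qquad\operatorname{im}\delta_i=\mathfrak i. \tag{15}$$

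Form $\mathfrak a=\mathfrak h\ltimes\mathfrak i^*$, where $\mathfrak i^*$ is abelian and $[u,p](v)=-p([u,v])$. Give $\mathfrak i_j^*$ the degree $D-j$, so that $\mathfrak a$ is graded in degrees $1,\dots,D-1$. Define

$$\omega_0(u+p,u'+p')=\beta([u,u']_{\mathfrak f}),\qquad\omega_i(u+p,u'+p')=p'(\delta_iu)-p(\delta_iu').$$

These are cocycles of degree $D$. For $\omega_0$ this is the Jacobi identity. For $\omega_i$, the only non-trivial case is a triple $(u,u',p)$, where the cyclic sum is

$$p\big(\delta_i[u,u']-[\delta_iu,u']-[u,\delta_iu']\big)=0 .$$

By (15), the kernel of $\omega_i$ is $\mathbb R\xi_i$ for $i=1,2,3$.

Finally, let

$$\mathfrak g=\mathfrak a\oplus\theta\mathfrak a\oplus\mathbb Re,$$

where $\theta$ is a scalar of degree zero with $\theta^2=0$, and $e$ is central of degree $D-1$. Extend $\omega_i$ bilinearly over $\mathbb R[\theta]$, and let $\tilde\omega_i$ be the coefficient of $\theta$, with $e$ in its kernel. This is a cocycle of degree $D$ on $\mathfrak g$. For $i=1,2,3$, its kernel is spanned by $\xi_i$, $\theta\xi_i$ and $e$.

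Let $\Delta$ act as $j$ on $\mathfrak a_j$, as $j-D$ on $\theta\mathfrak a_j$, and as 1 on $e$. It is an invertible derivation, and

$$\tilde\omega_i(\Delta u,v)+\tilde\omega_i(u,\Delta v)=0\qquad(i=0,\dots,3). \tag{16}$$

Put $n=\dim\mathfrak g=O(D^9)$. Since $\dim\mathfrak a_j=\dim\mathfrak h_j+\dim\mathfrak i_{D-j}$, we have

$$\dim\mathfrak g_1=\dim\mathfrak g_{D-1}+1,\qquad\dim\mathfrak g_j=\dim\mathfrak g_{D-j}\quad(2\le j\le D-2). \tag{17}$$

We identify $\mathfrak g$ with $\mathbb R^n$ through a homogeneous basis with degrees $d_1,\dots,d_n$.

### 6.2. The polynomial map

Let $\hat{\mathfrak g}=\mathfrak g\oplus\mathbb R^4$ be the central extension defined by the four cocycles, with $\mathbb R^4$ in degree $D$. By (16), extending $\Delta$ by zero gives a derivation of $\hat{\mathfrak g}$. Adjoin an element $\partial$ with $[u,\partial]=\Delta u$.

The summand $\mathbb R^4$ remains central, so the nilpotent group $G=\exp\mathfrak g$ acts on the resulting algebra by the adjoint action. Write $\operatorname{Ad}(g)\partial=\partial+\Phi(g)$. Then

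$$\Phi(\exp u)=\Delta u+\tfrac12[u,\Delta u]+\tfrac16[u,[u,\Delta u]]+\cdots,\qquad\Phi(gg')=\Phi(g)+\operatorname{Ad}(g)\Phi(g'). \tag{18}$$

Split $\Phi=(\phi,f)\in\mathfrak g\oplus\mathbb R^4$. The degree-$j$ component of $\phi(\exp u)$ is $\Delta u_j$ plus a polynomial in components of lower degree. So $\phi$ is a polynomial bijection with polynomial inverse, and both respect the grading.

Define linear forms $\chi,\chi',\nu$ on $\mathfrak g$ as follows:

- $\chi$ equals 1 on each $\xi_i$, and vanishes on $\mathfrak i\oplus\mathfrak i^*\oplus\theta\mathfrak a\oplus\mathbb Re$;
- $\chi'(\theta u)=\chi(u)$ for $u\in\mathfrak a$, and $\chi'$ vanishes on $\mathfrak a\oplus\mathbb Re$;
- $\nu$ is the coordinate along $e$.

All three vanish on $[\mathfrak g,\mathfrak g]$. Set

$$(F_0,\dots,F_3)=f\circ\phi^{-1},\qquad F_4=\chi\nu,\qquad F_5=\chi'\nu .$$

Every monomial $x^\alpha$ of $F$ satisfies $\alpha\cdot d=D$. Its ordinary degree therefore lies between 2 and $D$.

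For $x=\phi(g)$, let $P(x)$ be the matrix of $\operatorname{Ad}(g)$ on $\mathfrak g$. By (18), $F_i(x+P(x)h)-F_i(h)$ is affine in $h$ for $i\le3$. The same holds for $i=4,5$, because $\chi,\chi',\nu$ are invariant under $P(x)$. Using (18) once more for $\Gamma_x$, we obtain

$$R_x(P(x)h)=F(h),\qquad\Gamma_x(v)=P(v). \tag{19}$$

### 6.3. The lower bounds

By (18), the Hessian of $F_i$ at 0 is the form $\tilde\omega_i(\Delta^{-1}\cdot,\cdot)$ for $i\le3$. This form is symmetric by (16). For $i=1,2,3$, its kernel is spanned by $\xi_i,\theta\xi_i,e$.

Let $v$ lie in the kernel of the Hessian of $F_i+F_5$ at 0, where $i\in\{1,2,3\}$. Pairing $v$ with $e$ and with $\theta\xi_i$ gives $\chi'(v)=\nu(v)=0$. Then $v$ lies in the kernel for $F_i$, so the kernel for $F_i+F_5$ is exactly $\mathbb R\xi_i$. In the same way, the kernel for $F_i+F_4$ is $\mathbb R\theta\xi_i$.

By (18), $\phi$ carries the left-invariant field of $u\in\mathfrak g$ to $X_u(x)=P(x)\Delta u$. Hence $[X_u,X_v]=X_{[u,v]}$. The vectors $\xi_i$ and $\theta\xi_i$ are eigenvectors of $\Delta$, so (19) shows that $X_{\xi_i}$ and $X_{\theta\xi_i}$ are kernel fields on all of $\mathbb R^n$.

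Thus $X_\zeta$ is a bracket of depth $k$. At every point,

$$D^2F_0(X_{\theta\xi_1},X_\zeta)=\tilde\omega_0(\theta\xi_1,\Delta\zeta)=D-1\ne0 .$$

Since $\ell_1(k)=1$ and $\ell_k(k)=2^k-1$, Theorem 3.1 and Corollary 4.3 give all the lower bounds in Theorem 6.1.

### 6.4. The upper bounds

Let $\pi:\{1,\dots,D-1\}\to(0,1)$ satisfy

$$\pi(i+j)\le\pi(i)+\pi(j)\quad(i+j<D),\qquad\pi(j)+\pi(D-j)=1. \tag{20}$$

Put $w_i=\pi(d_i)$. Consider a monomial of $F$, and let $j$ be the degree in $\mathfrak g$ of one of its factors. By subadditivity its weight is at least $\pi(j)+\pi(D-j)=1$. By (19), $(P(x),w)$ is admissible everywhere.

Every monomial $v^\alpha$ in $P(v)_{ij}$ has $\alpha\cdot d+d_j=d_i$. Subadditivity and (19) therefore give compatibility. By (17) and (20),

$$\sum_iw_i=\frac{n-1}2+\pi(1).$$

First take $\pi(j)=j/D$. The weights are multiples of $1/D$, and the largest is $2^k/D$. Proposition 4.1 and (11) give the upper bound for $N_{k+1}$, and hence for $N^*$.

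Next take

$$\pi(j)=\begin{cases}j/2^k,&j\le2^{k-1},\\ (j-1)/2^k,&j>2^{k-1}.\end{cases}$$

Exactly one of $j$ and $D-j$ exceeds $2^{k-1}$, which gives the equation in (20). If $i+j<D$, then at most one of $i,j$ exceeds $2^{k-1}$, and in that case so does $i+j$. This gives subadditivity. The weights are multiples of $2^{-k}$, and the largest is $(2^k-1)2^{-k}$. Proposition 4.1 and (11) give the upper bound for $N_k$.

A uniform grid gives the upper bound for $N_1$. This completes the proof of Theorem 6.1. □

## 7. Concluding remarks

For uniformly accurate relaxation of a quadratic map, a suitable pre-processing step achieves the best possible order. This fails once bilinear terms are nested. New variables introduced inside the tree can then save a power of $1/\varepsilon$ that cuts cannot recover, and each additional reformulation helps on some model.

Our statements concern a fixed model as $\varepsilon\to0$, and they ignore pruning. They do not predict the running time for a particular objective. We also make no claim that the optimal frame of Section 4.2 can be computed efficiently. The tameness restriction cannot simply be dropped: with rounding available, the corner $A_0$ in Section 5 could itself be declared a variable at the root.

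Two questions remain open. The first is whether Theorem 4.2 holds on polytopes that meet the exceptional set. The second is the worst-case number of reformulations needed away from that set. We have shown that it is at most $n$, and at least $c\log n$ for infinitely many $n$.
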